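# Static checkpoint schedules and arbitrary fault predictors on platforms of independent components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the usual combination of scheduled and proactive checkpoints is from the best possible use of a fault predictor. We work in the first-order cost model, on a platform of independent components whose fault laws and predictors are arbitrary. A regular checkpoint costs $C$ and saves the platform. A proactive checkpoint costs $\rho C\le C$ and protects one component. We prove that fixing all regular checkpoints in advance, and letting each component decide its proactive checkpoints alone, loses a factor of at most $\min\{12,\,1+O(\sqrt{\rho\ln(e/\rho)})\}$ against the best fully adaptive policy. This bound depends on no other parameter, and the exponent $1/2$ is optimal. For identical components in steady state, we then bracket the optimal overhead between two values of $\sqrt{2C(1-r)/\mu}$, up to explicit error terms. Here $\mu$ is the platform MTBF, and $r$ is the recall of the predictor at two explicit operating points.

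## 1 Introduction

Without a predictor, the standard answer to faults is to checkpoint with the period of Young [3] and Daly [4]. Aupy, Robert, Vivien and Zaidouni [1] added a predictor of recall $r$ and precision $p$ to this analysis. Their policies keep periodic checkpoints of cost $C$, and respond to some predictions with a proactive checkpoint of cost $C_p$. They found the best policy of that form, and observed in simulations that recall matters much more than precision.

Is that form the right one? A predictor may report scores, windows, or forecasts that it later revises. Even the ages of the processors carry information when faults are not memoryless. A policy could pool all of this and move its regular checkpoints accordingly. Finding the best such policy is a control problem whose state space is exponential in the number $N$ of components.

We show that, for independent components and in the first-order cost model, pooling is of limited value. Call a policy *static* if its regular checkpoints are fixed before the job starts, and the proactive checkpoints of each component depend only on that component's predictor. Let $\rho=C_p/C\le1$. Our contributions are the following.

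- The optimal overhead is at least $\max\{1/12,\;1-14\sqrt{\rho\ln(e/\rho)}\}$ times that of the best static policy (Theorem 1). Fault laws and predictors are arbitrary, and need be neither identical nor stationary. Static policies thus become optimal as localized checkpoints become cheap, uniformly in $N$.
- The relative gap can be of order $\sqrt\rho$, and the ratio is unbounded without independence (Proposition 3).
- For identical components in steady state, the best static policy is periodic, and its cost is given by a one-component extension of Young's formula (Corollary 1).
- In the same setting, and for every $\rho\le1$, one recall curve brackets the optimal overhead (Theorem 2). It determines that overhead, up to $\varepsilon$ times Young's, at all but $O(\varepsilon^{-1}\log(1/\varepsilon))$ dyadic platform sizes, provided that time steps are short enough (Corollary 2).

Section 2 gives the framework and Section 3 describes static policies. Section 4 compares them with all policies. Section 5 treats the steady state and the role of recall. Related work is in Section 6, and Section 7 concludes.

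## 2 Framework

### 2.1 Checkpointing strategy

The job consists of $H$ steps of useful work, numbered from $0$. The step is our time unit, and can be arbitrarily short. *Date* $u$ is the instant just before step $u$. At each date, a policy may take a *regular* checkpoint, which costs $C$ and saves all components. It may also take *proactive* checkpoints, each of which costs $C_p=\rho C$, with $0<\rho\le1$, and saves one component. The job starts in a saved state, and ends with a regular checkpoint at date $H$.

The *age* of a component is the number of steps executed since it was last saved. A fault costs the age of the component that it strikes. Downtime, recovery and the interrupted step add a term that does not depend on the policy. We omit this term, which could only improve the ratios of Theorem 1.

We use first-order accounting: faults strike during the first execution of each step, and not during checkpoints, recoveries or re-executions. This is the accounting that leads to Young's expression $C/T+T/(2\mu)$ for a period $T$.

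Saving a single component presupposes local recovery, for instance by message logging [9]. This is the situation in which $\rho$ is small. The predictor of [5], as reported in [1], allows a 12-second partial checkpoint in place of a 1,500-second full one. When $\rho=1$, no such support is needed, since a proactive checkpoint can be replaced by a regular one at the same price. That case is plain coordinated checkpointing.

### 2.2 Fault predictor

Each component has its own source of randomness, which determines its faults and everything that is observed about it. **The $N$ sources are independent**, and the policy does not influence them.

Let $\mathcal F_{i,u}$, increasing in $u$, be the information about component $i$ that is available early enough to complete a checkpoint at date $u$. Lead times are part of this definition. The *risk* $\lambda_{i,u}$ is the conditional expected number of faults on $i$ during step $u$, given $\mathcal F_{i,u}$. We only assume that it is integrable.

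A *policy* bases its decisions at date $u$ on the $\sigma$-field $\mathcal G_u$ generated by all the $\mathcal F_{i,u}$ and by a private random seed. A *local rule* decides the proactive checkpoints of one component $i$ from $\mathcal F_{i,u}$ alone. Independence will be used in the following form:

> **(I)** Given $\mathcal G_u$, the $N$ sources remain independent, and source $i$ has its conditional law given $\mathcal F_{i,u}$.

### 2.3 Objective: overhead minimization

The *local cost* $x_{i,u}$ is $C_p$ if component $i$ takes a proactive checkpoint at date $u$. Otherwise it is $\lambda_{i,u}$ times the age of $i$ during step $u$. By (I), the expected overhead of a policy that takes $n_{\rm reg}$ regular checkpoints is

$$\mathrm{Cost}=\mathbb E\Big[C\,n_{\rm reg}+\sum_{i,u}x_{i,u}\Big].$$

We write $\mathrm{Opt}$ for the infimum of $\mathrm{Cost}$ over all policies.

## 3 Static policies

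Suppose that the next regular checkpoint is at date $t$, and that component $i$ reaches date $u\le t$ with age $a$. Its optimal remaining cost is given by $J_i(t,t,a)=0$ and

$$J_i(u,t,a)=\min\Big\{\lambda_{i,u}a+\mathbb E[J_i(u+1,t,a+1)\mid\mathcal F_{i,u}],\;\;C_p+\mathbb E[J_i(u+1,t,1)\mid\mathcal F_{i,u}]\Big\}.\tag{1}$$

The function $J_i$ is nondecreasing in $a$ and $t$, and $J_i(u,t,a)\le C_p+J_i(u,t,0)$. Let $V(s,t)=\sum_i\mathbb E\,J_i(s,t,0)$. The best static policy has overhead

$$\mathrm{Static}=\min_{0=t_0<\dots<t_n=H}\ \sum_{j=1}^n\big(C+V(t_{j-1},t_j)\big).\tag{2}$$

This is a shortest-path problem whose weights come from one-component dynamic programs. If each component is an observed Markov chain with $K$ states, it is solved in time polynomial in $N$, $K$ and $H$.

The policy of [1] is static. Suppose that the risk is $p$ at predicted dates and constant elsewhere, and that the components are stationary. A rule that trusts a prediction made for date $t$ of the period when $pt\ge C_p$ shows that

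$$V(0,T)\le\sum_{t<T}\Big(\frac{(1-r)t}{\mu}+\frac r{p\mu}\min(C_p,pt)\Big).$$

This is the discrete form of the fault term in [1], without downtime and recovery.

## 4 Static policies against all policies

Let $\delta(\rho)=\sqrt{\rho\ln(e/\rho)}$, which is increasing on $(0,1]$.

**Theorem 1.** *In the model of Section 2, for all $N$ and $H$, all fault laws and all predictors,*

$$\max\Big\{\frac1{12},\;1-14\,\delta(\rho)\Big\}\cdot\mathrm{Static}\;\le\;\mathrm{Opt}\;\le\;\mathrm{Static}.$$

The upper bound is immediate. The two lower bounds are Propositions 1 and 2.

Costs themselves need not be concentrated, since one component in trouble can dominate the overhead. However, a regular checkpoint is worth at most $C_p$ to any one component, because that component could have saved itself. The following lemma exploits this.

**Lemma 1.** *Let $Y_i\ge0$ depend only on source $i$, and let $\gamma=\sum_i\mathbb E Y_i$. Set $Z_{i,u}=\mathbb E[Y_i\mid\mathcal F_{i,u}]$ and $S_u=\sum_i\min(b,Z_{i,u})$. For $\kappa>b$, let $\sigma$ be the first date of a given finite range at which $S_u>\kappa$, with $\sigma=\infty$ if there is none. Then*

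$$\mathbb E\Big[\mathbf 1_{\sigma<\infty}\sum_iY_i\Big]\le\frac{\gamma^2}{\kappa-b}.$$

*Proof.* Fix $i$. If $\sigma<\infty$, the nonnegative martingale $\sum_{j\ne i}Z_{j,u}$ exceeds $\kappa-b$ at some date of the range. This event is independent of $Y_i$. By Doob's inequality, its probability is at most $\gamma/(\kappa-b)$. Multiply by $\mathbb EY_i$ and sum over $i$. ∎

### 4.1 Simple bound

**Proposition 1.** $\mathrm{Static}\le12\,\mathrm{Opt}$.

*Proof.* We first show the following claim. If $V(s,t)\ge 3C/4$, then every policy spends at least $3C/20$ in expectation at dates $s+1,\dots,t-1$, counting regular checkpoints and local costs.

Multiplying all risks by a factor in $[0,1]$ only lowers the cost of the policy, and changes $V(s,t)$ continuously. We may therefore assume $V(s,t)=3C/4$. We may also reset all ages at date $s$, for free.

Let $Y_i$ be the total cost on $[s,t)$ of the optimal rule (1), started with age $0$. Apply Lemma 1 on $[s,t)$ with $b=C_p$ and $\kappa=5C/2$. We have

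$$J_i(u,t,a)\le Z_{i,u}\qquad\text{for all }a\le u-s.$$

Indeed, if the optimal rule has checkpointed before $u$, then $Z_{i,u}\ge C_p+J_i(u,t,0)$. Otherwise its age is $u-s$, and $Z_{i,u}\ge J_i(u,t,u-s)$.

Let $P_u=\sum_iJ_i(u,t,a_{i,u})$, where $a_{i,u}$ is the age with which the policy reaches date $u$. A regular checkpoint at $u$ lowers this sum by at most $S_u$, which is at most $5C/2$ before $\sigma$. At dates without a regular checkpoint, (1) and (I) give $P_u\le\sum_ix_{i,u}+\mathbb E[P_{u+1}\mid\mathcal G_u]$. Date $s$ needs no payment, because all ages are $0$ there.

Let $E$ be the expenditure in the claim. Summing up to $\min(\sigma,t)$ gives

$$\frac{3C}4=\mathbb EP_s\le\frac52E+\mathbb E[\mathbf 1_{\sigma<\infty}P_\sigma].$$

Since $P_\sigma\le\sum_iZ_{i,\sigma}$, optional stopping and Lemma 1 bound the last term by $(3C/4)^2/(3C/2)=3C/8$. Hence $E\ge3C/20$, as claimed.

Now let $t_0=0$, and let $t_j$ be the last date $t\le H$ with $V(t_{j-1},t)<3C/4$. Since $V(t,t+1)=0$, this sequence reaches some $t_n=H$, and $\mathrm{Static}\le7nC/4$. For $j<n$, the claim applies to the dates $t_{j-1}+1,\dots,t_j$. These sets of dates are disjoint, and the final checkpoint costs a further $C$. Thus $\mathrm{Opt}\ge3nC/20$, and the ratio is at most $35/3$. ∎

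### 4.2 Refined bound

Write $\delta=\delta(\rho)$. We assume $\delta<1/14$, since otherwise there is nothing to prove. Rescale checkpoint costs and risks so that $C_p=1$ and $C=1/\rho$. With $\ell=\ln(e/\rho)$, we have $\delta^2C=\ell>6$.

**The reference.** Fix an optimal static policy that uses the rules (1), and call it the *reference*. Let $y_{i,u}$ be its local costs, and set

$$Y_i(s,t)=\sum_{s\le u<t}y_{i,u},\qquad Y=\sum_iY_i,\qquad \bar Y(t)=\mathbb E\,Y(0,t).$$

Let $n^*(t)$ be the number of its regular checkpoints in $(0,t]$. Its overhead is $F=\mathrm{Static}=\bar Y(H)+Cn^*(H)$.

**Gain functions.** Fix an interval of dates $I=[t^-,t^+]$. Start a local rule at date $u\le t^+$ with age $a$, and give it no regular checkpoint. Let $\tau\in[\max(u,t^-),t^+]$ be a stopping time for $(\mathcal F_{i,v})_v$. Define $G_i(u,a)$ as the maximum, over the rule and over $\tau$, of

$$\mathbb E\big[\,Y_i(u,\tau)-(\text{cost of the rule on }[u,\tau))\mid\mathcal F_{i,u}\big].$$

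It is computed by backward induction, and it is nonnegative when $u\in I$.

**Lemma 2.** *If the reference has $m$ regular checkpoints strictly between $u$ and $t^-$, then*

$$-(m+1)\le G_i(u,a)\le\min\big\{2,\ \mathbb E[Y_i(u,t^+)\mid\mathcal F_{i,u}]\big\}.$$

*Proof.* For the lower bound, copy the proactive checkpoints of the reference, add one at $u$ and one at each of the $m$ dates, and stop at $\max(u,t^-)$. The ages never exceed those of the reference.

The bound by $\mathbb E[Y_i(u,t^+)\mid\mathcal F_{i,u}]$ holds because costs are nonnegative.

For the bound by $2$, take any rule and any $\tau$. Modify the reference from date $u$ on, as follows. Checkpoint at $u$, copy the given rule until $\tau$, checkpoint at $\tau$, and then copy the proactive checkpoints of the reference. On $[u,H)$ this costs at most $2$, plus the cost of the rule on $[u,\tau)$, plus $Y_i(\tau,H)$. For its fixed regular dates, the reference is optimal from $u$ on, conditionally on $\mathcal F_{i,u}$. So the conditional expectation of this total is at least that of $Y_i(u,H)$. ∎

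Now fix an arbitrary policy. Let $X(s,t)$ be its total local cost on $[s,t)$.

Given a date $s$, imagine resetting all ages at $s$ and deleting all later regular checkpoints, while keeping the proactive ones. Let $\tilde a_{i,u}$ be the resulting age on reaching date $u$. Let $\tilde x_{i,u}$ and $\tilde X(s,t)$ be the resulting costs. If the policy takes no regular checkpoint strictly between $s$ and $t$, then $X(s,t)\ge\tilde X(s,t)$.

For $s\le u<t^+$, the optimality equation of $G_i$ and (I) give

$$\mathbb E[G_i(u+1,\tilde a_{i,u+1})\mid\mathcal G_u]\le G_i(u,\tilde a_{i,u})+\tilde x_{i,u}-y_{i,u}.\tag{3}$$

The next lemma gives a deviation bound that holds however the policy coordinates the components.

**Lemma 3.** *Let $s<t^-$, and let the reference have $m$ regular checkpoints strictly between $s$ and $t^-$. Set*

$$\theta=\frac\delta{m+2},\qquad g=\bar Y(t^+)-\bar Y(s)-V(s,t^-),\qquad \tilde\Gamma(t)=\frac{Y(s,t)}{1+\delta}-\frac{\tilde X(s,t)}{1-\delta}.$$

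*Then, for all $z\ge0$,*

$$\mathbb E\Big(\max_{t\in I}\tilde\Gamma(t)-g-\frac z\theta\Big)^+\le\frac{e^{-z}}\theta.$$

*Proof.* For $s\le u\le t^+$, let $A_{i,u}=1+\theta G_i(u,\tilde a_{i,u})$. By Lemma 2, $A_{i,u}\in[1-\delta,1+\delta]$. By (3) and the inequality $1+w\le e^w$,

$$\mathbb E[A_{i,u+1}\mid\mathcal G_u]\le A_{i,u}\exp\Big(\theta\,\frac{\tilde x_{i,u}-y_{i,u}}{A_{i,u}}\Big)\le A_{i,u}\exp\Big(\frac{\theta\tilde x_{i,u}}{1-\delta}-\frac{\theta y_{i,u}}{1+\delta}\Big).$$

The ages $\tilde a_{i,u+1}$ are $\mathcal G_u$-measurable. So, by (I), the variables $A_{i,u+1}$ are independent given $\mathcal G_u$. It follows that

$$M_u=e^{\theta\tilde\Gamma(u)}\prod_iA_{i,u}$$

is a nonnegative supermartingale.

Any rule that stops in $I$ costs at least $\mathbb EJ_i(s,t^-,0)$ in expectation, so $\sum_i\mathbb EG_i(s,0)\le g$. By independence,

$$\mathbb EM_s=\prod_i\big(1+\theta\,\mathbb EG_i(s,0)\big)\le e^{\theta g}.$$

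For $u\in I$ we have $A_{i,u}\ge1$, hence $M_u\ge e^{\theta\tilde\Gamma(u)}$. Ville's maximal inequality for nonnegative supermartingales [16] now gives $\mathbb P(\max_I\tilde\Gamma\ge g+\zeta/\theta)\le e^{-\zeta}$. Integrate over $\zeta\ge z$. ∎

**Proposition 2.** $\mathrm{Opt}\ge(1-14\delta)\,\mathrm{Static}$.

*Proof.* A union bound over all pairs of dates in Lemma 3 would depend on the length of a step. We avoid this by measuring time in units of cost.

*Cells.* Let $\Phi(t)$ be the value of (2) for a job of $t$ steps, with $\Phi(0)=0$. This function is nondecreasing, $\Phi(H)=F$, and

$$V(s,t)\ge\Phi(t)-\Phi(s)-C.\tag{4}$$

The clock $\Psi(t)=\Phi(t)+\bar Y(t)+Cn^*(t)$ is a sum of three nondecreasing functions, and goes from $0$ to $2F$. A *cell* is a maximal interval of dates on which $\lfloor\Psi/(\delta^2C)\rfloor$ is constant. Since $F\ge C$, there are at most $3F/(\delta^2C)$ cells.

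*Gaps.* Cut the execution at date $0$, at every regular checkpoint of the policy, and at every date where $\lfloor\delta\Psi/C\rfloor$ increases. This produces $n$ *gaps* $[c,c')$, with

$$n\le n_{\rm reg}+2\delta F/C.\tag{5}$$

Let $s$ be the last date of the cell containing $c$. The *head* of the gap is $[c,\min(c',s))$. If $c'>s$, the rest $[s,c')$ is its *body*. The *gain* of an interval is the value of $Y/(1+\delta)-X/(1-\delta)$ on it. We bound the total gain of heads and of bodies separately.

*Heads.* Fix a cell $I=[t^-,t^+]$. Apply Lemma 1 on $I$ with $Y_i=Y_i(t^-,t^+)$, $b=2$ and $\kappa=\delta C$. Here $\gamma=\bar Y(t^+)-\bar Y(t^-)\le\delta^2C$, and $\kappa\ge4$.

Consider a head that starts at a date $c\in I$ with $c<\sigma$. Its end is a stopping time in $I$, and its gain is at most $Y-\tilde X$, with ages reset at $c$. By (3), optional stopping and Lemma 2, its expected gain given $\mathcal G_c$ is at most

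$$\sum_iG_i(c,0)\le S_c\le\delta C.$$

The heads that start in $I$ at or after $\sigma$ gain at most $\mathbf 1_{\sigma<\infty}Y(t^-,t^+)$ in total. The expectation of this quantity is at most $\gamma^2/(\delta C/2)\le2\delta\gamma$. Summing over cells,

$$\mathbb E[\text{gain of all heads}]\le\delta C\,\mathbb En+2\delta\bar Y(H).\tag{6}$$

*Bodies.* Consider a body $[s,c')$, and let $I=[t^-,t^+]$ be the cell containing $c'$. There is no cut strictly inside the gap, so $\Psi(t^--1)-\Psi(s)\le C/\delta$. Call a pair $(s,I)$ *admissible* if $s$ ends a cell, $I$ is a later cell, and this inequality holds.

Admissibility is a deterministic property, and it implies $m\le1/\delta$ in Lemma 3. Each $s$ belongs to at most $\delta^{-3}+2$ admissible pairs. So there are at most $4\rho F\delta^{-5}$ such pairs.

Apply Lemma 3 to every admissible pair with $z=3\ell$, so that $z/\theta=3\delta C(m+2)$. Let $\mathcal E$ be the sum, over these pairs, of the positive parts in that lemma. Each has expectation at most $2\rho^3\delta^{-2}$, and therefore

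$$\mathbb E\,\mathcal E\le8\rho^4\delta^{-7}F=8\delta F/\ell^4\le\delta F.$$

Distinct bodies have distinct pairs, and the values of $m$ over all bodies add up to at most $n^*(H)$. Hence

$$\text{gain of all bodies}\le\sum_{\text{bodies}}g+3\delta C\big(n^*(H)+2n\big)+\mathcal E.\tag{7}$$

To bound $\sum g$, let $\Delta=\bar Y-\Phi$. The function $\bar Y+\Phi$ increases by at most $\delta^2C$ within a cell. So (4) gives, for a gap $[c,c')$ with a body,

$$g\le\bar Y(t^+)-\Phi(t^-)-\Delta(s)+C\le\Delta(c')-\Delta(c)+(1+2\delta^2)C.$$

For a gap without a body, $c$ and $c'$ lie in one cell, and the right-hand side is nonnegative. We can thus sum over all gaps, and the sum telescopes:

$$\sum_{\text{bodies}}g\le\bar Y(H)-F+(1+2\delta^2)Cn.\tag{8}$$

*Total.* Heads and bodies partition the execution. By (6), (7) and (8),

$$\frac{\bar Y(H)}{1+\delta}-\frac{\mathbb EX(0,H)}{1-\delta}\le\bar Y(H)-F+(1+8\delta)C\,\mathbb En+2\delta\bar Y(H)+3\delta Cn^*(H)+\delta F.$$

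Use $1/(1+\delta)\ge1-\delta$, the identity $\bar Y(H)+Cn^*(H)=F$, and then (5):

$$(1-4\delta)F\le(1+8\delta)\big(\mathbb EX(0,H)+C\,\mathbb En\big)\le(1+8\delta)(\mathrm{Cost}+2\delta F).$$

It follows that $\mathrm{Cost}\ge(1-14\delta)F$. ∎

### 4.3 Limits of the result

**Proposition 3.**

*(i) If $2/\rho$ is an integer, there are independent, identical, stationary components such that $\limsup_{H\to\infty}\mathrm{Opt}/\mathrm{Static}\le1-\sqrt\rho/10$.*

*(ii) For dependent components, $\mathrm{Static}/\mathrm{Opt}$ is unbounded for every $\rho$.*

*Proof.* (i) Take $N=2/\rho$ and an even integer $P$. Component $i$ has risk $C_p/P$ at the steps congruent to $U_i$ modulo $P$, and risk $0$ elsewhere. The phases $U_i$ are independent, uniform and observed.

Consider a risky step at position $t$ of a static period. Either the component checkpointed proactively at one of the last $P$ dates of this period, or its age is at least $\min(t,P)$. These sets of dates are disjoint for distinct risky steps. So each risky step accounts for a cost of at least $C_p\min(1,t/P)$. A period of length $T$ therefore costs at least

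$$C+\frac{2C}P\sum_{t<T}\min(1,t/P)\ \ge\ \Big(2-\frac1P\Big)\frac{CT}P.$$

For $T\le P$, this inequality follows from $1/T+T/P^2\ge2/P$. For $T\ge P$, the left-hand side equals $(2T-1)C/P$.

Now consider two schedules of period $P$, offset by $P/2$, with no proactive checkpoints. Each has expected cost $(2-1/P)C$ per period. Given the phases, their costs per period differ by $\frac{C_p}2\sum_i\epsilon_i$, where the $\epsilon_i$ are independent fair signs. An adaptive policy picks the cheaper schedule. By the second and fourth moments, $\mathbb E|\sum_i\epsilon_i|\ge\sqrt{N/3}$. The policy thus saves at least $\frac{C_p}4\sqrt{N/3}\ge C\sqrt\rho/5$ per period, out of less than $2C$.

(ii) At each step, let all components fail together with probability $1/P$, and let this be predicted exactly. Then $\mathrm{Opt}\le CH/P+C$. At each positive date, a static policy pays either $C$, or at least $N\min(C_p,1)/P$ in expectation. For large $N$, this gives $\mathrm{Static}\ge CH$. ∎

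## 5 Recall vs. precision in steady state

In this section, the components are independent copies of one stationary process of faults and observations, indexed by $\mathbb Z$. Let $\mu_{\rm ind}=1/\mathbb E\lambda_{1,0}$ and $\mu=\mu_{\rm ind}/N$. The optimal overhead per step is $W_{\rm opt}=\liminf_H\mathrm{Opt}/H$.

### 5.1 Optimal period

Let $v(T)=\mathbb EJ_1(0,T,0)$. By stationarity, $V(s,s+T)=Nv(T)$. Hence $\mathrm{Static}/H$ converges to

$$W_{\rm per}=\inf_{T\ge1}\frac{C+Nv(T)}T,$$

and Theorem 1 has the following consequence.

**Corollary 1.** *For independent, identical, stationary components,*

$$\max\{1/12,\,1-14\delta(\rho)\}\,W_{\rm per}\le W_{\rm opt}\le W_{\rm per}.$$

Let $T_n=\sqrt{2C\mu_{\rm ind}/n}$ be Young's period for $n$ components, where $n>0$ is real. Young's overhead is $W_Y=\sqrt{2C/\mu}=2C/T_N=T_N/\mu$. Since $Nv(T)\le T(T-1)/(2\mu)$, the choice $T=\lceil T_N\rceil$ shows that $W_{\rm per}\le W_Y$.

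### 5.2 The recall that matters

A general predictor has no single recall, because it can be turned into alarms in many ways. An *alarm rule* raises alarms on one component, using only the information about that component. With *window* $w$, an alarm at date $u$ covers the steps $t$ such that $0\le t-u<w$.

The *rate* of the rule is the upper limit, over long horizons, of its expected number of alarms per step. Its *recall* is the lower limit of the expected number of covered faults divided by the expected number of faults. Define

$$r(n)=\sup\big\{\text{recall of an alarm rule with window }T_n\text{ and rate at most }1/(\rho\,nT_n)\big\}.$$

Both the window and the allowed rate decrease with $n$, so $r$ is nonincreasing. At $n=N$, the platform is allowed $C/C_p$ alarms per Young period. This corresponds to a precision of about $2r(N)C_p/T_N$.

**Theorem 2.** *Consider independent, identical, stationary components, and any $\rho\le1$. For every $k$ with $1\le k\le T_N$,*

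$$\sqrt{1-r(N/k^2)}-\frac{19\sqrt{\ln(ek)}}{k^{1/3}}\ \le\ \frac{W_{\rm opt}}{\sqrt{2C/\mu}}\ \le\ \sqrt{1-r(Nk^2)}+\frac3{2k}.$$

*The upper bound is approached by periodic policies that trust every alarm.*

*Proof. Upper bound.* Give each component an alarm rule that is allowed for $n=Nk^2$, and let $r$ be its recall. Take a proactive checkpoint at every alarm. These checkpoints cost at most $C/(kT_N)=W_Y/(2k)$ per step. Covered faults cost at most $T_N/(k\mu)=W_Y/k$ per step.

Add regular checkpoints with period $T$ and a uniformly random phase. Together with the uncovered faults, they cost at most $C/T+(1-r)(T-1)/(2\mu)$ per step. For $T=\lceil T_N/\sqrt{1-r}\,\rceil$, this is at most $W_Y\sqrt{1-r}$. If $r=1$, let $T\to\infty$ instead.

*Lower bound.* Let $\rho'=k^{-2/3}$ and $\eta=2k^{-1/3}$. We may assume $\eta\le1/2$, since the bound is otherwise negative. Lower the price of proactive checkpoints to $\rho'C_p$, and mark the corresponding quantities with a prime. This can only lower the optimum, so Corollary 1 gives

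$$W_{\rm opt}\ge W'_{\rm per}-14\,\delta(\rho')\,W_Y.\tag{9}$$

Take any $T$ for which $W=(C+Nv'(T))/T$ is at most $W_Y$. The infimum of these values is $W'_{\rm per}$, so it suffices to bound $W$ from below.

On one component, run the optimal rule for period $T$ in each of the $T$ possible phases. Let $f_u$ be the fraction of the phases that take a proactive checkpoint at date $u$. Then

$$\mathbb Ef_u\le\frac{v'(T)}{T\rho'C_p}\le\frac2{\rho'\rho NT_N}.$$

Raise an alarm whenever $\lfloor(f_0+\dots+f_u)/\eta\rfloor$ increases, and use the window $w=kT_N$. The rate is at most $k/(\rho NT_N)$. So this rule is allowed for $n=N/k^2$, and its recall is at most $r=r(N/k^2)$.

Suppose that a step $u\ge w$ is uncovered. Then fewer than $\eta T$ phases took a proactive checkpoint at a date in $(u-w,u]$. In every other phase, the age is at least $\min(a,w)$, where $a$ is the time since the last regular checkpoint. Over the $T$ phases, $a$ takes each of the values $0,\dots,T-1$.

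Let $T'=\min(T,w)$. Since $aT'/T\le\min(a,w)\le T'$, the average age over all phases is at least $(T'-1)/2-\eta T'$.

At every step, the expected local cost averaged over the phases is $v'(T)/T$. Uncovered steps carry a fraction at least $1-r$ of the faults, along a sequence of horizons. Therefore

$$W\ge\frac CT+\frac{(1-r)(1-2\eta)T'}{2\mu}-\frac1{2\mu}.$$

Now use $1/T\ge1/T'-1/w$ and the arithmetic-geometric mean inequality:

$$W\ge W_Y\sqrt{(1-r)(1-2\eta)}-\frac Cw-\frac1{2\mu}\ge W_Y\Big(\sqrt{1-r}-2\eta-\frac1k\Big).$$

The last step uses $T_N\ge k$. Combine this with (9), and note that $14\delta(\rho')+2\eta+1/k\le19k^{-1/3}\sqrt{\ln(ek)}$. ∎

The two operating points in Theorem 2 lie on one monotone curve. They can give very different recalls only at a few scales.

**Corollary 2.** *For every $\varepsilon\in(0,1/2]$ there is a number $k=\varepsilon^{-O(1)}$ with the following property. Fix $C$, $C_p$, and the stationary law of a component and its predictor. Among the sizes $N=2^j$ with $T_N\ge k$, all but $O(\varepsilon^{-1}\log(1/\varepsilon))$ satisfy*

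$$\Big|\,W_{\rm opt}-\sqrt{2C(1-r(N))/\mu}\,\Big|\le\varepsilon\sqrt{2C/\mu}.$$

*The implied constants are absolute.*

*Proof.* Take $k=2^b$, with $b=O(\log(1/\varepsilon))$, such that both error terms in Theorem 2 are at most $\varepsilon/2$. The function $\varphi(j)=\sqrt{1-r(2^j)}$ is nondecreasing, with values in $[0,1]$. An exceptional $j$ satisfies $\varphi(j+2b)-\varphi(j-2b)>\varepsilon/2$. These differences add up to at most $4b$, so there are at most $8b/\varepsilon$ exceptions. ∎

This gives a precise form to the observation of [1]. Precision selects the operating point of the predictor, and the recall at that point gives the overhead.

Theorem 2 also shows how sharp a useful predictor must be. Let $q(h)$ be the fraction of the faults that strike while the risk of their component exceeds $h/\mu_{\rm ind}$. If $T_n\ge1$, a rule allowed for $n$ covers a fraction at most $2/(\rho n)$ of the steps. Hence

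$$r(n)\le q(h)+\frac{2h}{\rho n}.\tag{10}$$

To save a fixed fraction of Young's overhead, a predictor must therefore raise the risk *of the failing component* by a factor of order $\rho N$, on a fixed fraction of the faults.

**Corollary 3.** *Let the components be independent stationary renewal processes whose common inter-arrival law has a density and a finite mean. Suppose that only past faults are observed. If $N\to\infty$ with $\rho$ fixed, and the step is chosen so that $T_N\to\infty$, then $W_{\rm opt}/W_Y\to1$.*

*Proof.* The variable $\mu_{\rm ind}\lambda_{1,0}$ is a conditional expectation of a time average of the normalized hazard rate, a stationary process of mean one. These variables are uniformly integrable over all step lengths. So $q(h)\to0$ uniformly as $h\to\infty$. By (10), $r(N/k^2)\to0$ for each fixed $k$. Apply Theorem 2 and let $k\to\infty$. ∎

In this steady-state limit, no policy that tracks the processors' fault histories improves on Young's period, even for Weibull laws. A young platform is not stationary. There Theorem 1 still applies, but the dates given by (2) need not be periodic.

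## 6 Related work

The closest work is [1]. It supplies the two checkpoint costs, the threshold $C_p/p$, and the approximate period $\sqrt{2\mu C/(1-r)}$. Its optimality theorem concerns trust probabilities within periodic policies, for exact-date predictions. The companion paper [2] analyzes several strategies for prediction windows. Bouguerra et al. [8] also combine proactive and preventive checkpoints. To our knowledge, no earlier result bounds the loss of such policies against all policies, for arbitrary fault laws and predictors.

For non-memoryless faults on parallel platforms, Bougeret et al. [6] and Benoit et al. [7] design adaptive strategies that plan until the next fault. The latter paper stresses that the optimal strategy is unknown. These works let faults strike at any time, so our first-order results do not solve their makespan problem.

The cost structure, with one joint reset and cheaper individual resets, resembles stochastic joint replenishment. Periodic policies are a classical heuristic there [10]. Recent work includes numerical methods in high dimension [11] and bounds for decoupled multi-location policies [12]. Decomposition by component is also standard for weakly coupled dynamic programs [13], where the coupling usually comes from resource constraints. Here it comes from a shared action whose dates are themselves adaptive.

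Theorem 1 is an adaptivity gap in the sense of Dean, Goemans and Vondrák [14]. Treating rare large risks individually, and the rest by concentration, follows the spirit of the core–tail decomposition used in auction theory [15]. Exponential supermartingales and Ville's inequality [16] are standard tools. The step specific to our problem is to apply them to the gains of Lemma 2, which are bounded even when the costs are not concentrated.

## 7 Conclusion

For independent components and first-order costs, the architecture of [1] is close to the best possible for every fault law and every predictor. It is within a factor of 12 in all cases, and within $1+O(\sqrt{\rho\ln(e/\rho)})$ when proactive checkpoints are localized and cheap. For identical components in steady state, one recall curve brackets the optimal overhead.

Three limitations remain. The constants are not tuned, and the refined bound improves on the factor of 12 only when $\rho$ is below about $5\cdot10^{-4}$. A factor $\sqrt{\ln(e/\rho)}$ separates Theorem 1 from Proposition 3. Finally, we have not treated faults that strike during checkpoints and re-executions.
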